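\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\Sph{\mathbb S}
\newcommand\B{\mathbb B}
\newcommand\cC{\mathcal C}
\newcommand\cE{\mathcal E}
\newcommand\cL{\mathcal L}
\newcommand\cM{\mathcal M}
\newcommand\Par{\mathsf P}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\cov}{cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Spin glasses of degree at least three with dependent Poincar\'e or log-Sobolev disorder:\\ bulk Parisi formula and Hessian descent}
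\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mixed $p$-spin models with finitely many degrees, all at least three. The couplings are centered, uncorrelated and of unit variance, but they may be dependent. If their joint law satisfies a dimension-free Poincar\'e inequality, we prove a Parisi formula for the bulk of the landscape, for spherical and for Ising spins. Namely, the Gibbs variational principle, restricted to measures with sub-Gaussian overlap, converges to the Gaussian free energy as the dimension and then the sub-Gaussian constant tend to infinity. On the sphere, under a dimension-free joint log-Sobolev inequality, we identify the Gaussian ground state energy as the level above which the landscape is confined to subexponentially many caps. Under the same inequality, the Hessian spectrum is approximately semicircular outside a set of this kind, and randomized Hessian descent attains its Gaussian energy. Examples show that degree two must be excluded and that the unrestricted free energy is not universal.

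The proof of the Parisi formula has two parts. We apply the Poincar\'e inequality twice to a free energy in which large overlaps are penalized. We then control the reaction of the penalty to the disorder, using a disorder chaos estimate on the scale $N^{-1/2}$.
\end{abstract}

\section{Introduction}

A mean-field spin glass is a random polynomial on a high-dimensional sphere or cube. When its coefficients are independent Gaussians, the Parisi formula gives its free energy \cite{TalIsing,TalSph,Pan,Chen}, and on the sphere Subag's Hessian descent \cite{Subag} reaches an explicit energy. Both facts extend to other \emph{independent} couplings. For the free energy, see Carmona and Hu \cite{CH} and Chatterjee \cite{ChaInv} for the cube, and Sawhney and Sellke \cite{SS} for the sphere under optimal moment conditions. Ho \cite{Ho} extended Hessian descent to independent couplings obeying a uniform logarithmic Sobolev inequality.

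Ho's hypothesis tensorizes to an inequality for the joint law, and that inequality makes sense without independence. One may therefore ask whether a functional inequality and the covariance alone determine the landscape. For quadratic Hamiltonians they do not, because orthogonally invariant random matrices can have many different spectra. We show that for degrees three and higher they determine the free energy, the ground state energy and the Hessian spectrum, once a negligible part of the configuration space is set aside. The closest earlier work on dependent couplings that we know is by Nourdin, Peccati and Viens \cite{NPV}. They treat the Sherrington--Kirkpatrick model with couplings that are weakly dependent functionals of a Gaussian field. We assume neither a Gaussian representation nor any further condition on the dependence.

\subsection{Definitions and results}

Let $\Sph$ and $\B$ be the unit sphere and the unit ball of $\R^N$. Fix an integer $\bar p\ge3$ and real numbers $\gamma_3,\dots,\gamma_{\bar p}$, not all zero. Put $D=\sum_{p=3}^{\bar p}N^p$ and
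\[
\phi(x)=(\gamma_px^{\otimes p})_{3\le p\le\bar p}\in\R^D,\qquad \xi(t)=\sum_{p=3}^{\bar p}\gamma_p^2t^p,
\]
so that $\langle\phi(x),\phi(y)\rangle=\xi(x\cdot y)$. The Hamiltonian with disorder $J=(J^{(3)},\dots,J^{(\bar p)})\in\R^D$ is
\[
H_J(x)=\sqrt N\,\langle J,\phi(x)\rangle .
\]
This is the Hamiltonian of \cite{Subag,Ho} evaluated at $\sqrt Nx$. We use the following conditions on the random vector $J=J_N$. The constant $K$ does not depend on $N$, and $f$ ranges over the Lipschitz $C^1$ functions on $\R^D$.
\begin{enumerate}
\item[(I)] \emph{Isotropy.} $\E J=0$ and $\E JJ^\top=I$.
\item[(P)] \emph{Poincar\'e inequality.} $\Var f(J)\le K\,\E|\nabla f(J)|^2$.
\item[(LS)] \emph{Joint logarithmic Sobolev inequality.} $\Ent\big(f(J)^2\big)\le2K\,\E|\nabla f(J)|^2$.
\end{enumerate}
Condition (LS) implies (P). It holds for the product laws of \cite{Ho}, for uniformly log-concave laws, and for a Haar matrix in $SO(N^2)$ multiplied by $N$ and read as a $4$-tensor. It is also preserved by Lipschitz maps; see \cite{Ledoux}. The letter $G$, with or without decorations, always denotes a standard Gaussian vector in $\R^D$ independent of $J$.

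Let $\nu$ be the uniform probability measure either on $\Sph$ (spherical spins) or on $\{\pm N^{-1/2}\}^N$ (Ising spins). Write $\KL(\mu)$ for the relative entropy of $\mu$ with respect to $\nu$. The free energy is
\[
F_N(J)=\log\int e^{H_J}\,d\nu=\sup_\mu\Big\{\int H_J\,d\mu-\KL(\mu)\Big\},
\]
with the inverse temperature absorbed in $\xi$. For Gaussian disorder the limit $\Par(\xi)=\lim_N\E F_N(G)/N$ exists and is given by the Parisi formula \cite{TalIsing,TalSph,Pan,Chen}. We only use its existence. For spherical spins we also use the standard fact (see \cite{CS}) that
\begin{equation}\label{eq:gs}
E_\star:=\lim_{N\to\infty}\frac1N\E\max_{\Sph}H_G=\lim_{\beta\to\infty}\frac{\Par(\beta^2\xi)}\beta .
\end{equation}

For $A\ge4$, let $\cM_A$ be the set of probability measures $\mu$ on $\Sph$ such that
\[
\iint\exp\big(N(x\cdot x')^2/A\big)\,\mu(dx)\mu(dx')\le2 .
\]
Two independent samples of such a measure have an overlap of order $N^{-1/2}$. In particular $\nu\in\cM_4$. We define the \emph{bulk free energy}
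\[
F_{N,A}(J)=\sup_{\mu\in\cM_A}\Big\{\int H_J\,d\mu-\KL(\mu)\Big\}.
\]
At low temperature the Gibbs measure need not belong to $\cM_A$. One should think of the competitors as mixtures of exponentially many nearly optimal states. Our main result holds at every temperature.

\begin{theorem}[Bulk Parisi formula]\label{thm:main}
Assume (I) and (P), with spherical or Ising spins. Then $\limsup_N\E F_{N,A}(J)/N\le\Par(\xi)$ for every $A\ge4$, and
\[
\lim_{A\to\infty}\limsup_{N\to\infty}\E\Big|\frac1NF_{N,A}(J)-\Par(\xi)\Big|=0 .
\]
\end{theorem}

Taking $J=G$ shows that the restriction to $\cM_A$ loses nothing in the Gaussian model as $A\to\infty$. For general $J$, the unrestricted free energy is at least $\Par(\xi)N-o(N)$, and it can be larger. The next theorem locates such an excess at zero temperature. For $r,\delta\in(0,1)$, call a set $S\subset\B$ \emph{$(r,\delta)$-thin} if
\[
S\subset\bigcup_{z\in\cC}\{x:|x\cdot z|\ge r\}\qquad\text{for some }\cC\subset\B\text{ with }|\cC|\le e^{\delta N}.
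\]
Such a set has $\nu$-measure at most $2e^{(\delta-r^2/2)N}$.

\begin{theorem}[Bulk ground state]\label{thm:level}
Assume (I) and (LS), and let $\eps>0$.
\begin{enumerate}
\item[(a)] There is $r>0$ such that, for every $\delta\in(0,1)$, the set $\{x\in\Sph:H_J(x)\ge(E_\star+\eps)N\}$ is $(r,\delta)$-thin with probability tending to one.
\item[(b)] For every $r\in(0,1)$ there is $\delta>0$ such that, with probability tending to one, the set $\{x\in\Sph:H_J(x)\ge(E_\star-\eps)N\}$ is not $(r,\delta)$-thin.
\end{enumerate}
\end{theorem}

Let $\mathsf W_J(x)=N^{-1}\nabla^2H_J(x)$ be the normalized Euclidean Hessian and let $\mathsf m_x$ be its empirical spectral distribution. Let $\mathsf{sc}_a$ be the semicircular law of variance $a$, with $\mathsf{sc}_0=\delta_0$, and let $d_{BL}$ be the bounded Lipschitz distance. For independent couplings, semicircular laws for such matrices were studied in \cite{AG,Ho}.

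\begin{theorem}[Semicircular law off a thin set]\label{thm:hess}
Assume (I) and (LS). For every $\eps>0$ there is $r>0$ with the following property. For every $\delta\in(0,1)$ and all large $N$, there is a deterministic $(r,\delta)$-thin set $S_N$ such that
\[
\PP\Big(\forall x\in\B\setminus S_N:\ d_{BL}\big(\mathsf m_x,\mathsf{sc}_{\xi''(|x|^2)}\big)\le\eps\Big)\ge1-2e^{-N}.
\]
\end{theorem}

\begin{remark}[The restrictions are needed]\label{rem:examples}
Each of the following spherical examples is an isotropic image of a Gaussian vector under a map whose Lipschitz constant is bounded in $N$. Each therefore satisfies (I) and (LS).
\begin{enumerate}
\item \emph{Degree two.} Let $W$ be a GOE matrix with limiting spectrum $\mathsf{sc}_1$. The traceless part of $\tanh W$ is a $1$-Lipschitz function of $W$ in the Hilbert--Schmidt norm. By orthogonal invariance it is centered, with scalar covariance on the traceless symmetric matrices. Normalize it, and add independent Gaussians on the orthogonal complement in $\R^{N\times N}$. The limiting ground state energy is then the Gaussian one multiplied by $\frac12\tanh(2)\,(\int\tanh^2d\mathsf{sc}_1)^{-1/2}$. This factor is less than $1$, since $\tanh y>\frac12\tanh(2)\,y$ on $(0,2)$. So all three theorems fail for $p=2$, the first at low temperature.
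\item \emph{The unrestricted model.} Let $\xi(t)=t^3$ and $b>0$. Let $u=g/\max\{|g|,\sqrt N\}$, where $g$ is a standard Gaussian vector in $\R^N$ independent of $G$. The centered vector $G+b\sqrt Nu^{\otimes3}$ has covariance $\Sigma=I+O(1/N)$ in operator norm, because $\E\langle T,g^{\otimes3}\rangle^2\le(6+9N)|T|^2$ for every tensor $T$. For $J=\Sigma^{-1/2}(G+b\sqrt Nu^{\otimes3})$ we have $H_J(u/|u|)/N\to b$ in probability. So neither $\max_\Sph H_J$ nor $F_N(J)$ is universal.
\item \emph{The set $S_N$.} Let $\xi(t)=t^3$. The symmetrizations of the tensors $e_1\otimes S$, with $S$ traceless and symmetric on $e_1^\perp$, form a subspace. Replace the component of $G$ in this subspace by the normalized matrix of the first example. Then the limiting spectrum of $\mathsf W_J(e_1)$ lies strictly inside the support of $\mathsf{sc}_{\xi''(1)}$.
\end{enumerate}
\end{remark}

\subsection{Consequences for Hessian descent}

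Theorem~\ref{thm:hess} is uniform only outside $S_N$, and an algorithm does not know this set. Random steps avoid it. We use the randomized form of Subag's algorithm, as in \cite{HS}. Fix $\kappa\in(0,1)$ and an integer $n$, and set $x_0=0$. Given $x_k$, take the span of eigenvectors for the $\lfloor\kappa N\rfloor$ lowest eigenvalues of $\mathsf W_J(x_k)$, and intersect it with $\{x_k,\nabla H_J(x_k)\}^\perp$. Draw a uniform unit vector $v_k$ in this subspace and put $x_{k+1}=x_k+v_k/\sqrt n$. The output $x_n$ lies on $\Sph$.

\begin{corollary}\label{cor:descent}
Assume (I) and (LS). For every $\eps>0$ there are $\kappa$ and $n$, depending only on $\eps,\xi,K$, and $c>0$ such that for large $N$,
\[
\PP\Big(\frac1NH_J(x_n)\le-\int_0^1\xi''(t)^{1/2}\,dt+\eps\Big)\ge1-e^{-cN}.
\]
\end{corollary}

Thus Hessian descent does not need independence in degrees three and higher. This does not contain the result of \cite{Ho}, which also allows a quadratic term and infinitely many degrees.

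\subsection{Strategy of the proof}

Dependent couplings cannot be exchanged one at a time, so Lindeberg's method is not available. The proof of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}
\item Two applications of (P) show that $\E\Psi(J)\approx\E\Psi(G)$ whenever $\nabla^3\Psi$ is small in Hilbert--Schmidt norm. This is the mechanism behind the Stein kernels of \cite{CFP,Fathi}. Let $\Psi$ be the free energy averaged over a small Gaussian noise. Its third derivative is governed by the overlap of two samples with independent noises. If this overlap is of order $N^{-1/2}$, the error is of order $N^{3/2-p/4}$, which is $o(N)$ exactly when $p>2$.
\item We force the overlap to be that small with a convex penalty. The penalty reacts to the disorder and subtracts a positive semidefinite matrix $\cE$ from $\nabla^2\Psi$. We have no useful bound on the derivative of $\cE$. We show that it is enough to have $\Tr\cE=o(N)$.
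\item The trace of $\cE$ measures what is gained by imposing the penalty after, rather than before, averaging over the noise. By disorder chaos, the same gain can be obtained by weakening the penalty. The gains along a sequence of weaker and weaker penalties telescope, so $\Tr\cE$ is small on average.
\end{enumerate}
The chaos estimate starts from Chatterjee's argument \cite{ChaChaos}. He combines an interpolation in the style of Lata{\l}a (see \cite[Section~1.4]{TalBook}) with log-convexity in the correlation; see also \cite{DEZ,EldanChaos}. We alternate these two tools repeatedly, which gives the scale $N^{-1/2}$ when $\xi(t)=O(t^3)$. For Gaussian spherical models, Huang and Sellke \cite{HS} proved the existence of exponentially many nearly orthogonal near ground states. That is the Gaussian case of Theorem~\ref{thm:level}(b).

\paragraph{Outline.} Section~\ref{sec:interp} contains the interpolation and Section~\ref{sec:chaos} the chaos estimate. The penalized free energy is studied in Section~\ref{sec:pen}. The three theorems are proved in Sections~\ref{sec:main}, \ref{sec:level} and~\ref{sec:hess}.

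\subsection{Notation}

We write $|\cdot|$ for the norm of a vector and $\|\cdot\|$ for the Hilbert--Schmidt norm of a matrix or tensor. The order on symmetric matrices is $\preceq$, and $Y_+$ is the positive part of $Y$. The gradient in the block of degree $p$ is $\nabla_p$, and $M^{pq}$ is the $(p,q)$ block of a $D\times D$ matrix $M$. Constants $C$ depend only on $\xi$, $\bar p$ and $K$, unless subscripts indicate otherwise. The terms $o(N)$ and the phrase ``for large $N$'' may depend on all fixed parameters.

\section{Interpolation under the Poincar\'e inequality}\label{sec:interp}

In this section we assume (I) and (P), and we compare $J$ with $G$ one degree at a time. For $3\le p\le\bar p$ and $\theta\in[0,\pi/2]$, let
\[
X_{p,\theta}=\big(G^{(3)},\dots,G^{(p-1)},\ \sin\theta\,J^{(p)}+\cos\theta\,G^{(p)},\ J^{(p+1)},\dots,J^{(\bar p)}\big).
\]
Since $X_{3,\pi/2}=J$, $X_{p,0}=X_{p+1,\pi/2}$ and $X_{\bar p,0}=G$, these vectors form a path from $J$ to $G$. The lowest degree is replaced first, so only derivatives in the blocks $q\ge p$ will appear.

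\begin{proposition}\label{prop:interp}
Let $\Psi:\R^D\to\R$ be $C^2$ with bounded first and second derivatives. Let $M$ be a bounded, Lipschitz, $C^1$ function from $\R^D$ to the symmetric $D\times D$ matrices. Let $X=X_{p,\theta}+\Xi$, where $\Xi$ is integrable and independent of $(J,G)$, and put
\[
\Delta^2=\sum_{q,q'\ge p}\E\|\nabla_{q'}M^{pq}(X)\|^2 .
\]
\begin{enumerate}
\item[(a)] If $M=\nabla^2\Psi$, then $\big|\frac d{d\theta}\E\Psi(X)\big|\le KN^{p/2}\Delta$.
\item[(b)] Suppose that $0\preceq\nabla^2\Psi\preceq M$ and $\Tr M\le\xi(1)N$. Put $\cE=M-\nabla^2\Psi$. Then
\[
\Big|\frac d{d\theta}\E\Psi(X)\Big|^2\le CN\Big[\E\Tr\cE(X)+N^{p-1}\Delta\Big(\Delta+\sum_{q\ge p}\big(\E\|M^{qq}(X)\|^2\big)^{1/2}\Big)\Big].
\]
\end{enumerate}
\end{proposition}

\begin{proof}
All functions are evaluated at $X$. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\frac d{d\theta}\E\Psi=\cos\theta\ \E\big[\langle J^{(p)},\nabla_p\Psi\rangle-\sin\theta\,\Tr(\nabla^2\Psi)^{pp}\big].
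\end{equation}
Let $\E_J$ be the expectation over $J$ alone, and set
\[
\bar M=\E_JM,\qquad f=\nabla_p\Psi-\sum_{q\ge p}\bar M^{pq}X^{(q)} .
\]
By (I),
\[
\E_J\langle J^{(p)},\nabla_p\Psi\rangle-\sin\theta\,\Tr\bar M^{pp}=\E_J\langle J^{(p)},f-\E_Jf\rangle .
\]
Let $B$ be a positive definite $N^p\times N^p$ matrix that does not depend on $J$. We have $\E_J|B^{1/2}J^{(p)}|^2=\Tr B$. The Cauchy--Schwarz inequality and (P), applied to each coordinate of $B^{-1/2}f$, give
\begin{equation}\label{eq:key}
\big|\E_J\langle J^{(p)},\nabla_p\Psi\rangle-\sin\theta\,\Tr\bar M^{pp}\big|^2\le K\,\Tr B\,\sum_{q\ge p}\E_J\big\|B^{-1/2}(\nabla^2\Psi-\bar M)^{pq}\big\|^2 .
\end{equation}
A second application of (P), to the entries of $M$, gives
\begin{equation}\label{eq:second}
\sum_{q\ge p}\E\|(M-\bar M)^{pq}\|^2\le K\Delta^2 .
\end{equation}
Part (a) follows from \eqref{eq:ibp}--\eqref{eq:second} with $B=I$.

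For (b), take $B=\bar M^{pp}+N^{1-p}I$. Then $\Tr B\le(\xi(1)+1)N$ and $B^{-1}\preceq N^{p-1}I$. Write $\nabla^2\Psi-\bar M=(M-\bar M)-\cE$. By \eqref{eq:second},
\[
\sum_{q\ge p}\E\|B^{-1/2}(M-\bar M)^{pq}\|^2\le KN^{p-1}\Delta^2 .
\]
For the other term we claim that
\begin{equation}\label{eq:linalg}
\|B^{-1/2}\cE^{pq}\|^2\le\Tr\cE^{qq}+N^{p-1}\,\|(M-\bar M)^{pp}\|\,\|M^{qq}\| .
\end{equation}
To see this, factor $\cE=UU^\top$ and let $U_q$ be the block of rows of degree $q$. The left side of \eqref{eq:linalg} equals $\langle Y,U_q^\top U_q\rangle$ with $Y=U_p^\top B^{-1}U_p$. Since $Y\preceq I+(Y-I)_+$, it is at most
\[
\Tr\cE^{qq}+\|(Y-I)_+\|\,\|\cE^{qq}\| .
\]
The matrix $Y$ has the same nonzero eigenvalues as $B^{-1/2}\cE^{pp}B^{-1/2}$. Since $\cE\preceq M$ and $B\succeq\bar M^{pp}$,
\[
B^{-1/2}\cE^{pp}B^{-1/2}-I\preceq B^{-1/2}(M-\bar M)^{pp}B^{-1/2}.
\]
Monotonicity of eigenvalues gives $\|(Y-I)_+\|\le N^{p-1}\|(M-\bar M)^{pp}\|$, and also $\|\cE^{qq}\|\le\|M^{qq}\|$. This proves \eqref{eq:linalg}.

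Insert these bounds in \eqref{eq:key}, take expectations, and use the Cauchy--Schwarz inequality with \eqref{eq:second}. Finally, replacing $\Tr\bar M^{pp}$ by $\Tr(\nabla^2\Psi)^{pp}$, as \eqref{eq:ibp} requires, costs at most $\E\Tr\cE$. Since $(\E\Tr\cE)^2\le\xi(1)N\,\E\Tr\cE$, part (b) follows.
\end{proof}

\section{Disorder chaos on the scale \texorpdfstring{$N^{-1/2}$}{1/sqrt N}}\label{sec:chaos}

This section involves Gaussian disorder only. Let $\nu_0$ be any nonzero finite measure on $\Sph$ and let $b\in[0,2]$. Let $\mu_G$ be the probability measure proportional to $e^{bH_G}\nu_0$. For $\rho\in[0,1]$, let $G$ and $G_\rho$ be jointly Gaussian with $\E GG_\rho^\top=\rho I$. Given these, sample $x\sim\mu_G$ and $x'\sim\mu_{G_\rho}$ independently, and put $R_\rho=x\cdot x'$.

\begin{proposition}\label{prop:chaos}
For all $\lambda>0$ and $\bar\rho<1$ there is $\lambda'>0$, depending only on $\lambda$, $\bar\rho$ and $\xi$, such that
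\[
\E e^{\lambda NR_0^2}\le2\quad\Longrightarrow\quad\E e^{\lambda'NR_\rho^2}\le2\ \text{ for all }\rho\in[0,\bar\rho].
\]
\end{proposition}

We first record three properties of the moments $a_j(\rho)=\E R_\rho^{2j}$. Put $C_1=16\xi(1)$.

\begin{lemma}\label{lem:moments}
The function $a_j$ is nondecreasing, $a_j(\rho^{3/4})\le a_j(\rho)^{3/4}$, and $a_j'(\rho)\le C_1N\,\E|R_\rho|^{2j+3}$.
\end{lemma}

\begin{proof}
Let $f(G)=\int x^{\otimes2j}\,d\mu_G$, so that $a_j(\rho)=\E\langle f(G),f(G_\rho)\rangle$. The Hermite expansion gives $a_j(\rho)=\sum_kw_k\rho^k$ with $w_k\ge0$ and $\sum_kw_k\le1$. This shows monotonicity, and H\"older's inequality gives the second claim.

Let $y\sim\mu_G$ and $y'\sim\mu_{G_\rho}$ be two further independent samples. By Gaussian integration by parts,
\[
a_j'(\rho)=\E\langle\nabla f(G),\nabla f(G_\rho)\rangle=b^2N\,\E\big[(x\cdot x')^{2j}\big(\xi(x\cdot x')-\xi(x\cdot y')-\xi(y\cdot x')+\xi(y\cdot y')\big)\big].
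\]
Each of the four overlaps has the law of $R_\rho$, and $|\xi(t)|\le\xi(1)|t|^3$ on $[-1,1]$. H\"older's inequality gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chaos}]
We may assume that $\lambda\le1$. We may also assume that $N$ is large, since bounded values of $N$ are handled by decreasing $\lambda'$.

\emph{Step 1: small correlation.} By Lemma~\ref{lem:moments}, $\partial_\rho\E e^{\ell NR_\rho^2}\le C_1\,\partial_\ell\E e^{\ell NR_\rho^2}$ for $\ell\ge0$. Hence $\E\exp((\lambda-C_1\rho)NR_\rho^2)$ is nonincreasing in $\rho$ as long as $C_1\rho\le\lambda$. This proves the conclusion at $\rho_1=\min\{1/2,\lambda/(2C_1)\}$, with $\lambda'=\lambda/2$.

\emph{Step 2: from $\rho$ to $\rho^{3/4}$.} Suppose now that $\E e^{\lambda NR_\rho^2}\le2$ for some $\rho\in(0,1)$ and $\lambda\in(0,1]$. We prove the same bound at $\rho^{3/4}$, with a new constant that depends only on $\lambda$ and $\xi$.

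The assumption gives $a_j(\rho)\le2(j/(\lambda N))^j$. By Lemma~\ref{lem:moments}, $a_j(t)\le2(j/(\lambda N))^{3j/4}$ for $t\le\rho^{3/4}$. Let $r\le\lambda/(8C_1)$ be a small positive constant. Markov's inequality with $j=\lfloor\lambda r^{8/3}N/4\rfloor$ yields
\begin{equation}\label{eq:tail}
\PP(|R_t|>r)\le2\exp\big(-\lfloor\lambda r^{8/3}N/4\rfloor\big),\qquad t\le\rho^{3/4}.
\end{equation}
Define
\[
m=\lceil4C_1r^3N\rceil,\qquad\ell(t)=\lambda(1-t/2),\qquad T_j(t)=\frac{(\ell(t)N)^j}{j!}\,a_j(t),\qquad S=\sum_{j=0}^mT_j .
\]
By monotonicity $S(0)\le2$. Since $\ell'/\ell\le-1/2$,
\[
S'(t)\le\sum_{j=1}^m\frac{(\ell N)^j}{j!}\,C_1N\,\E|R_t|^{2j+3}-\sum_{j=1}^m\frac j2\,T_j .
\]
Consider the contribution of the event $\{|R_t|\le r\}$ to the first sum. For $j<m$ it is at most $C_1r(j+1)T_{j+1}/\ell\le(j+1)T_{j+1}/4$. For $j=m$ it is at most $C_1Nr^3T_m\le mT_m/4$. The second sum absorbs all these terms. Therefore
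\[
S'(t)\le C_1N\,\PP(|R_t|>r)\sum_{j=0}^m\frac{N^j}{j!}\le C_1N\,\PP(|R_t|>r)\Big(\frac{eN}m\Big)^m .
\]
The last factor is at most $\exp(Cr^3\log(1/r)N)$. Fix $r$ so small that $Cr^3\log(1/r)\le\lambda r^{8/3}/8$. Then \eqref{eq:tail} gives $S(\rho^{3/4})\le3$ for large $N$.

It follows that $a_j(\rho^{3/4})\le3\,j!\,(2/(\lambda N))^j$ for $j\le m$. For $j>m$ we use $a_j\le1\le j!\,(e/m)^j$. So $a_j(\rho^{3/4})\le3\,j!\,(C_\lambda/N)^j$ for all $j$. Summing the exponential series gives $\E\exp(NR_{\rho^{3/4}}^2/(4C_\lambda))\le2$.

\emph{Step 3: iteration.} Starting from $\rho_1$, finitely many applications of Step~2 reach a correlation above $\bar\rho$. Smaller correlations are covered by monotonicity.
\end{proof}

\section{Regularity of the penalized free energy}\label{sec:pen}

Here we build the function to which Proposition~\ref{prop:interp}(b) is applied. For a probability measure $\mu$ on $\Sph$, put
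\[
\Pi_\lambda(\mu)=N\iint\big(e^{\lambda N(x\cdot x')^2}-1\big)\,\mu(dx)\mu(dx').
\]
Thus $\mu\in\cM_A$ if and only if $\Pi_{1/A}(\mu)\le N$. Convexity of the exponential gives
\begin{equation}\label{eq:scale}
\Pi_{\lambda/T}\le\Pi_\lambda/T\qquad\text{for }T\ge1 .
\end{equation}
Let $\E'$ be the expectation over a Gaussian noise $G'$. For $\lambda\in(0,1/4]$, $s\in(0,1]$ and $h\in\R^D$, define
\begin{equation}\label{eq:Phi}
\Phi_{\lambda,s}(h)=\sup_{\mu}\Big\{\E'\Big[\int H_{h+\sqrt sG'}\,d\mu-\KL(\mu)\Big]-\Pi_\lambda(\E'\mu)\Big\}.
\end{equation}
The supremum is over probability measures $\mu$ that depend measurably on $G'$. Note that $\Phi_{\lambda,s}$ is nonincreasing in $\lambda$.

\begin{proposition}\label{prop:pen}
Write $\Phi=\Phi_{\lambda,s}$.
\begin{enumerate}
\item[(a)] The supremum in \eqref{eq:Phi} is attained by $\mu\propto e^{\sqrt sH_{G'}}\nu_0$, where $\nu_0$ is a finite measure that does not depend on $G'$.
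\item[(b)] Let $\cov$ be the covariance under this $\mu$, averaged over $G'$, and put $M=N\cov(\phi,\phi)$. Then $\Phi$ and $M$ are smooth in $(s,h)$, and
\[
|\nabla\Phi|^2\le\xi(1)N,\qquad0\preceq\nabla^2\Phi\preceq M,\qquad\Tr M\le\xi(1)N,\qquad\partial_s\Phi=\tfrac12\Tr M .
\]
\item[(c)] The function $M$ is Lipschitz in $h$, and for all degrees $p,q,q'$,
\[
\|M^{qq}\|^2\le C_\lambda N^{2-q}\log^C(3+|h|),\qquad\|\nabla_{q'}M^{pq}\|^2\le C_\lambda N^{3-(p+q+q')/2}\log^C(3+|h|).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The map $\psi(x)=\bigoplus_{j\ge1}(N(\lambda N)^j/j!)^{1/2}x^{\otimes2j}$ sends $\Sph$ to a bounded subset of a Hilbert space, and $\Pi_\lambda(\mu)=|\int\psi\,d\mu|^2$. For $v$ in this space, let
\[
\Lambda(s,h,v)=\E'\log\int\exp\big(H_{h+\sqrt sG'}-2\langle v,\psi\rangle\big)\,d\nu+|v|^2 .
\]
By the Gibbs variational principle and the inequality $|v|^2-2\langle v,w\rangle\ge-|w|^2$, we have $\Lambda(s,h,v)\ge\Phi(h)$ for every $v$. The function $\Lambda$ is smooth, and its Hessian in $v$ is at least $2I$. So it has a unique minimizer $v=v(s,h)$, which is smooth by the implicit function theorem.

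Let $\mu$ be the Gibbs measure appearing in $\Lambda$ at this $v$, and let $\bar\mu=\E'\mu$. Stationarity reads $v=\int\psi\,d\bar\mu$. Hence both inequalities used above are equalities for this $\mu$. This shows that $\Phi=\min_v\Lambda$ and proves (a), with $\nu_0=\exp(H_h-2\langle v,\psi\rangle)\nu$.

(b) By stationarity, first derivatives of $\Phi$ can be computed with $v$ frozen. Thus $\nabla\Phi=\sqrt N\int\phi\,d\bar\mu$, and the heat equation gives $\partial_s\Phi=\frac12\Tr M$. The bounds on $|\nabla\Phi|$ and $\Tr M$ follow from $|\phi|^2=\xi(1)$.

Define $\tilde\phi:\Sph\to\R^D$ by
\[
\langle e,\tilde\phi\rangle=\langle e,\phi\rangle-w_e,\qquad w_e=2N^{-1/2}\langle\partial_ev,\psi\rangle,\qquad e\in\R^D .
\]
When $h$ moves in the direction $e$, the exponent defining $\mu$ has derivative $\sqrt Na$, where $a=\langle e,\tilde\phi\rangle$. Differentiating $v=\int\psi\,d\bar\mu$ gives $\partial_ev=\sqrt N\cov(\psi,a)$. Hence $N\cov(w_e,a)=2|\partial_ev|^2\ge0$. Since $\partial_e^2\Phi=N\cov(a+w_e,a)$ and $\langle e,Me\rangle=N\cov(a+w_e,a+w_e)$, we obtain
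\begin{equation}\label{eq:sandwich}
0\preceq N\cov(\tilde\phi,\tilde\phi)\preceq\nabla^2\Phi\preceq M .
\end{equation}

(c) The competitor $\nu$ gives $\Phi(h)\ge-\max_\Sph|H_h|-N$. The optimizer and Jensen's inequality give $\Phi(h)\le\max_\Sph|H_h|+\xi(1)N-\Pi_\lambda(\bar\mu)$. Let $R=x\cdot x'$ for independent samples $x,x'$ of $\bar\mu$. The two bounds show that $\E e^{\lambda NR^2}\le C(3+|h|)$. By Jensen's inequality,
\begin{equation}\label{eq:Rmom}
\|R\|_{L^k}\le C_{k,\lambda}\,N^{-1/2}\log^{1/2}(3+|h|),\qquad k\ge1 .
\end{equation}

Take two independent copies of the pair consisting of $G'$ and a sample of $\mu$. In each copy, center the degree $p$ block of $\phi$ under $\mu$. Let $Q_p$ be the inner product of the two centered vectors. Define $\tilde Q_p$ from $\tilde\phi$ in the same way. The variable $Q_p$ is a signed sum of four conditional expectations of $\gamma_p^2R^p$, so $\|Q_p\|_{L^k}\le4\gamma_p^2\|R^p\|_{L^k}$. Moreover $\|M^{qq}\|=N\|Q_q\|_{L^2}$. With \eqref{eq:Rmom} this proves the first estimate.

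By \eqref{eq:sandwich},
\[
\|\tilde Q_{q'}\|_{L^2}=\|\cov(\tilde\phi,\tilde\phi)^{q'q'}\|\le N^{-1}\|M^{q'q'}\|=\|Q_{q'}\|_{L^2}.
\]
The tensor $\nabla M$ is $N^{3/2}$ times the third central moment of $(\phi,\phi,\tilde\phi)$ under $\mu$, averaged over $G'$. Therefore
\[
\|\nabla_{q'}M^{pq}\|^2=N^3\,\E\big[Q_pQ_q\tilde Q_{q'}\big]\le N^3\|Q_p\|_{L^4}\|Q_q\|_{L^4}\|Q_{q'}\|_{L^2}.
\]
The right side is bounded uniformly in $h$, and \eqref{eq:Rmom} gives the second estimate.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Fix $\sigma\in(0,1)$ and write $\cE_{\lambda,s}=M-\nabla^2\Phi_{\lambda,s}$. Let $X$ be a deterministic vector or one of the vectors $X_{p,\theta}$, and let $G''$ be independent of $(J,G)$. For $s\in[\sigma^2/2,\sigma^2]$, define
\[
u_X(\lambda,s)=\E\,\Phi_{\lambda,s}\big(X+\sqrt{\sigma^2-s}\,G''\big),\qquad e_X(\lambda,s)=\E\Tr\cE_{\lambda,s}\big(X+\sqrt{\sigma^2-s}\,G''\big).
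\]
The total noise always has variance $\sigma^2$. The parameter $s$ is the part that is averaged before the penalty is imposed. Proposition~\ref{prop:pen}(b) and the heat equation give
\begin{equation}\label{eq:ds}
\partial_su_X=\tfrac12e_X,\qquad0\le e_X\le\xi(1)N .
\end{equation}

\begin{lemma}\label{lem:deriv}
There is a constant $C_2\ge1$, independent of $\lambda$ and $\sigma$, such that for each fixed $\lambda\in(0,1/4]$ and large $N$,
\[
\Big|\frac d{d\theta}u_{X_{p,\theta}}(\lambda,s)\Big|\le C_2\sqrt{Ne_{X_{p,\theta}}(\lambda,s)}+o(N),\qquad|u_{X_{p,\theta}}(\lambda,s)|\le C_2N,
\]
uniformly in $p$, $\theta$ and $s$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:interp}(b) with $\Psi=\Phi_{\lambda,s}$ and $\Xi=\sqrt{\sigma^2-s}\,G''$. The argument of $\Psi$ has second moment at most $2D$. So Proposition~\ref{prop:pen}(c) gives, for $q\ge p$,
\[
\Delta\le C_\lambda N^{3/2-3p/4}\log^CN,\qquad(\E\|M^{qq}\|^2)^{1/2}\le C_\lambda N^{1-p/2}\log^CN .
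\]
The second term in the bracket of Proposition~\ref{prop:interp}(b) is therefore at most
\[
C_\lambda\big(N^{2-p/2}+N^{3/2-p/4}\big)\log^CN,
\]
which is $o(N)$ because $p\ge3$. This proves the first bound.

At the Gaussian end of the path, $-N\le u_G(\lambda,s)\le\xi(1)N$, by the competitor $\nu$ and by Jensen's inequality. Integrating the first bound along the path and using $e_X\le\xi(1)N$ gives the second, after enlarging $C_2$.
\end{proof}

Let $\bar\mu_{\lambda,h}=\E'\mu$, where $\mu$ is the optimizer for $\Phi_{\lambda,\sigma^2}(h)$. Using $\mu$ as a competitor for $\Phi_{\lambda/2,\sigma^2}(h)$ and applying \eqref{eq:scale}, we get
\[
\Pi_\lambda(\bar\mu_{\lambda,h})\le2\big(\Phi_{\lambda/2,\sigma^2}(h)-\Phi_{\lambda,\sigma^2}(h)\big).
\]
By Lemma~\ref{lem:deriv} and Markov's inequality, for large $N$, every $X$ on the path and every $T>0$,
\begin{equation}\label{eq:markov}
\PP\big(\Pi_\lambda(\bar\mu_{\lambda,X})>TN\big)\le4C_2/T .
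\end{equation}
The next lemma says that a weaker penalty makes up for the loss of half of the averaging.

\begin{lemma}\label{lem:half}
For all $\lambda\in(0,1/4]$ and $\eta>0$ there is $\lambda'\in(0,\lambda)$ such that, for large $N$ and every $X$ on the path,
\[
u_X(\lambda',\sigma^2/2)\ge u_X(\lambda,\sigma^2)-\eta N .
\]
\end{lemma}

\begin{proof}
Choose $T\ge1$ with $4C_2\xi(1)/T\le\eta/2$, and condition on $X=h$. For every $h$ and $\lambda'\le\lambda$, monotonicity in $\lambda$ and \eqref{eq:ds} give
\begin{equation}\label{eq:crude}
u_h(\lambda',\sigma^2/2)\ge u_h(\lambda,\sigma^2)-\xi(1)N .
\end{equation}

Suppose that $\Pi_\lambda(\bar\mu_{\lambda,h})\le TN$. By Proposition~\ref{prop:pen}(a), the optimizer $\mu$ for $\Phi_{\lambda,\sigma^2}(h)$ has the form considered in Section~\ref{sec:chaos}, with $b=\sigma$. By \eqref{eq:scale} it satisfies $\E\exp(\lambda NR_0^2/T)\le2$. Write $G'=(G_1+G_2)/\sqrt2$ with $G_1,G_2$ independent. Proposition~\ref{prop:chaos} and \eqref{eq:scale} provide $\lambda'\in(0,\lambda)$, independent of $h$ and $N$, such that
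\[
\E_{G_1}\Pi_{\lambda'}(\E_{G_2}\mu)=N\big(\E e^{\lambda'NR_{1/2}^2}-1\big)\le\eta N/2 .
\]
For fixed $G_1$, use $\mu$ as a competitor for $\Phi_{\lambda',\sigma^2/2}(h+\sigma G_1/\sqrt2)$, with $G_2$ as the noise. Averaging over $G_1$ gives
\[
u_h(\lambda',\sigma^2/2)\ge\E'\Big[\int H_{h+\sigma G'}\,d\mu-\KL(\mu)\Big]-\frac{\eta N}2\ge u_h(\lambda,\sigma^2)-\frac{\eta N}2 .
\]
For the remaining values of $h$ we use \eqref{eq:crude} and \eqref{eq:markov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $A\ge4$ and $\sigma\in(0,1)$.

\emph{Step 1: the Gaussian end.} For $u_G(\lambda,s)$, take as competitor the Gibbs measure of the disorder $G+\sqrt{\sigma^2-s}\,G''+\sqrt sG'$. This disorder has the law of $\sqrt{1+\sigma^2}\,G$. Its Gibbs measure has expectation $\nu$, by invariance under rotations or under sign changes. Hence $\E e^{NR_0^2/4}\le2$.

Resampling $G'$ corresponds to the correlation $1-s/(1+\sigma^2)\le1-\sigma^2/4$. By Proposition~\ref{prop:chaos} and \eqref{eq:scale}, there is $\lambda_0\in(0,\sigma/A]$ such that the expected penalty is at most $\sigma N$ for all $\lambda\le\lambda_0$. Also $0\le\E F_N(G+\sigma G')-\E F_N(G)\le\sigma^2\xi(1)N/2$ by Jensen's inequality. Since the penalty is nonnegative, we conclude that
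\begin{equation}\label{eq:gauss}
|u_G(\lambda,s)-\E F_N(G)|\le C\sigma N,\qquad\lambda\le\lambda_0,\quad s\in[\sigma^2/2,\sigma^2].
\end{equation}

\emph{Step 2: averaging over penalties.} Let $\eta=\sigma^4$ and $n=\lceil\sigma^{-4}\rceil$. Apply Lemma~\ref{lem:half} repeatedly to obtain $\lambda_0>\lambda_1>\dots>\lambda_n$. By \eqref{eq:ds}, for every $X$ on the path and $1\le k\le n$,
\[
\frac12\int_{\sigma^2/2}^{\sigma^2}e_X(\lambda_k,s)\,ds=u_X(\lambda_k,\sigma^2)-u_X(\lambda_k,\sigma^2/2)\le u_X(\lambda_k,\sigma^2)-u_X(\lambda_{k-1},\sigma^2)+\eta N .
\]
Let $\bar u_X$ and $\bar e_X$ be the averages of $u_X(\lambda_k,s)$ and $e_X(\lambda_k,s)$ over $k\in\{1,\dots,n\}$ and $s\in[\sigma^2/2,\sigma^2]$. The last inequality telescopes, so
\[
\bar e_X\le\frac4{\sigma^2}\Big(\frac{2C_2}n+\eta\Big)N\le C\sigma^2N .
\]
Average the first bound of Lemma~\ref{lem:deriv}, use concavity of the square root, and integrate along the path. This gives $|\bar u_J-\bar u_G|\le C\sigma N+o(N)$. Together with \eqref{eq:gauss},
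\begin{equation}\label{eq:ubar}
|\bar u_J-N\Par(\xi)|\le C\sigma N+o(N).
\end{equation}

\emph{Step 3: the upper bound.} Let $\mu\in\cM_A$. By \eqref{eq:scale}, $\Pi_\lambda(\mu)\le\sigma N$ for $\lambda\le\lambda_0$. Given $J$, use $\mu$ as a competitor that depends on neither $G'$ nor $G''$. The noise terms have mean zero, so $\E F_{N,A}(J)\le\bar u_J+\sigma N$. Since $\sigma$ is arbitrary, \eqref{eq:ubar} proves the first assertion of the theorem.

\emph{Step 4: the lower bound.} Run Steps 1 and 2 with $A=4$. By \eqref{eq:ds} and monotonicity in $\lambda$, we have $\bar u_J\le\E\Phi_{\lambda_n,\sigma^2}(J)$. Let $\bar\mu=\bar\mu_{\lambda_n,J}$. Convexity of $\KL$ and the bound $\E\max_\Sph H_{G'}\le CN$ give
\[
\Phi_{\lambda_n,\sigma^2}(J)\le\int H_J\,d\bar\mu-\KL(\bar\mu)+C\sigma N .
\]
Put $A'=8C_2/\lambda_n$. By \eqref{eq:markov} and \eqref{eq:scale}, we have $\bar\mu\in\cM_{A'}$ with probability at least $1/2$. On this event $\Phi_{\lambda_n,\sigma^2}(J)\le F_{N,A'}(J)+C\sigma N$.

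The function $\Phi_{\lambda_n,\sigma^2}$ and all the functions $F_{N,A}$ are $\sqrt{\xi(1)N}$-Lipschitz. By (P), their variances are at most $CN$. Hence
\[
\E F_{N,A'}(J)\ge\E\Phi_{\lambda_n,\sigma^2}(J)-C\sigma N-o(N)\ge N\Par(\xi)-C\sigma N-o(N).
\]
Since $F_{N,A}$ is nondecreasing in $A$, the same bound holds for all $A\ge A'$. Together with Step~3 and the variance bound, this completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:level}}\label{sec:level}

From now on we assume (I) and (LS), and $\nu$ is uniform on $\Sph$. By Herbst's argument \cite{Ledoux}, every $L$-Lipschitz function $f$ satisfies
\begin{equation}\label{eq:herbst}
\PP(|f(J)-\E f(J)|\ge t)\le2e^{-t^2/(2KL^2)} .
\end{equation}
Apply this to $\langle J^{(p)},x_1\otimes\dots\otimes x_p\rangle$, with each $x_i$ in a $(2p)^{-1}$-net of $\Sph$. A union bound shows that the supremum over all unit vectors $x_i$ is at most $C\sqrt N$ for every $p$, both in expectation and with probability at least $1-e^{-N}$. In the same two senses,
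\begin{equation}\label{eq:reg}
\max_{0\le k\le3}\ \sup_{|x|\le2}\|\nabla^kH_J(x)\|_{op}\le CN .
\end{equation}

The next lemma converts a set that is not thin into a sub-Gaussian measure. It uses a Gaussian observation, as in the measure decompositions of Eldan \cite{EldanTaming} and of El Alaoui and Montanari \cite{EM}.

\begin{lemma}\label{lem:recenter}
Let $r,\delta\in(0,1)$, and let $N$ be large in terms of $r$ and $\delta$. If $S\subset\B$ is not $(r,\delta)$-thin, there are random vectors $X\in S$ and $Z$ such that
\[
|Z|\le2,\qquad\E|X-Z|^2\le2r,\qquad\E e^{y\cdot Z}\le e^{2|y|^2/(r\delta N)}\quad\text{for all }y\in\R^N .
\]
\end{lemma}

\begin{proof}
Since $S$ is not thin, we can choose successively $x_1,\dots,x_m\in S$, where $m=\lceil e^{\delta N}\rceil$, such that $|x_i\cdot x_j|<r$ for $i\ne j$. Let $\iota$ be uniform on $\{1,\dots,m\}$ and put $X=x_\iota$. Let $t=r\delta N$ and $Y=\sqrt tX+g$, where $g$ is an independent standard Gaussian vector in $\R^N$. The mutual information between $\iota$ and $Y$ is at most $t/2$.

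Let $\iota'$ be a conditionally independent copy of $\iota$ given $Y$. Fano's inequality gives $\PP(\iota'=\iota)\le(t/2+\log2)/\log m\le r$. Hence
\[
\E\big|\E[X\mid Y]\big|^2=\E[x_\iota\cdot x_{\iota'}]\le2r .
\]
Set $Z=X-\E[X\mid Y]$. The first two claims follow. We also have $Z=(\E[g\mid Y]-g)/\sqrt t$. The Cauchy--Schwarz and Jensen inequalities then give $\E e^{y\cdot Z}\le\E e^{2y\cdot g/\sqrt t}=e^{2|y|^2/t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
We work on the event \eqref{eq:reg}. Note that $F_{N,A}(\beta J)$ is the bulk free energy for the mixture $\beta^2\xi$ and the disorder $J$. Its variance is at most $C\beta^2N$.

(a) Fix $J$, and suppose that $S=\{x\in\Sph:H_J(x)\ge(E_\star+\eps)N\}$ is not $(r,\delta)$-thin, where $r\le1/36$. Take $X$ and $Z$ from Lemma~\ref{lem:recenter}. Let $V$ be independent and uniform in $\B$, and put $Z'=Z+\sqrt rV$. Let $\mu$ be the law of $Z'/|Z'|$ conditioned on $|X-Z|\le2\sqrt r$. This event has probability at least $1/2$, and on it $|Z'-X|\le3\sqrt r\le1/2$. The measure $\mu$ has three properties.
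\begin{itemize}
\item It is supported within distance $6\sqrt r$ of $S$. By \eqref{eq:reg}, $\int H_J\,d\mu\ge(E_\star+\eps/2)N$ if $r$ is small in terms of $\eps$.
\item Conditionally on $(X,Z)$, the vector $Z'$ is uniform in a ball of radius $\sqrt r$ contained in $2\B$. So $d\mu/d\nu\le(2/\sqrt r)^N$.
\item For unit vectors $y$ we have $\mu(|x\cdot y|\ge t)\le2\PP(|Z'\cdot y|\ge t/2)\le4e^{-cNt^2}$, with $c=c(r,\delta)>0$. So $\mu\in\cM_A$ for some $A=A(r,\delta)$.
\end{itemize}
Therefore $F_{N,A}(\beta J)/N\ge\beta(E_\star+\eps/2)-\log(2/\sqrt r)$. For a large fixed $\beta$ this exceeds $\beta E_\star+1\ge\Par(\beta^2\xi)+1$. By Theorem~\ref{thm:main}, that event has probability tending to zero.

(b) By \eqref{eq:gs} and Theorem~\ref{thm:main} with a large $\beta$, there is $A$ such that, with probability tending to one, some $\mu\in\cM_A$ satisfies $\int H_J\,d\mu\ge(E_\star-\eps/2)N$. Since $|H_J|\le CN$, this measure gives mass at least $c(\eps)>0$ to $\{H_J\ge(E_\star-\eps)N\}$.

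On the other hand, for $z\in\B$ and $j=\lfloor r^4N/(8A)\rfloor$,
\[
\mu(|x\cdot z|\ge r)\le r^{-2j}\Big(\iint(x\cdot x')^{2j}\,d\mu\,d\mu\Big)^{1/2}\le\sqrt2\,\Big(\frac{Aj}{r^4N}\Big)^{j/2}\le2e^{-j}.
\]
With $\delta=r^4/(16A)$, every $(r,\delta)$-thin set therefore has exponentially small $\mu$-measure.
\end{proof}

\section{Proof of Theorem~\ref{thm:hess}}\label{sec:hess}

Fix $\zeta\in\mathbb C$ with positive imaginary part. For $|x|\le2$, define
\[
g_x(h)=\frac1N\Tr(\mathsf W_h(x)-\zeta)^{-1},\qquad d_\zeta(x)=\E g_x(J)-\E g_x(G).
\]
By \eqref{eq:reg}, the deterministic function $d_\zeta$ is $C_\zeta$-Lipschitz. Remark~\ref{rem:examples} shows that it need not be small everywhere. We first prove that its sub-Gaussian averages are small.

\begin{lemma}\label{lem:avg}
Let $Z$ be a random vector with $|Z|\le2$ and $\E e^{y\cdot Z}\le e^{L|y|^2/N}$ for all $y\in\R^N$. Then $|\E\,d_\zeta(Z)|\le C_{\zeta,L}N^{-1/4}$.
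\end{lemma}

\begin{proof}
Let $\Psi(h)=\E_Zg_Z(h)$. We show that, uniformly in $h$,
\begin{equation}\label{eq:third}
\|\nabla_p\nabla_q\nabla_{q'}\Psi\|^2\le C_{\zeta,L}\,N^{1-(p+q+q')/2}.
\end{equation}
Proposition~\ref{prop:interp}(a), applied to the real and imaginary parts of $\Psi$, then bounds $|\E\Psi(J)-\E\Psi(G)|$ by $C_{\zeta,L}\sum_pN^{1/2-p/4}$. This proves the lemma.

Write $\mathsf W_h(x)=N^{-1/2}\sum_p\gamma_p\cL_x^ph^{(p)}$. The adjoint of $\cL^p_x$ maps a symmetric matrix $S$ to $\sum_{a,b}S_{ab}\,\partial_a\partial_bx^{\otimes p}$. Let $R=x\cdot y$. Differentiating $(x\cdot y)^p$ twice in each variable gives
\begin{equation}\label{eq:LL}
\big\langle(\cL^p_x)^*S,(\cL^p_y)^*S'\big\rangle=c_0R^{p-2}\langle S,S'\rangle+c_1R^{p-3}(Sy)\cdot(S'x)+c_2R^{p-4}(y\cdot Sy)(x\cdot S'x).
\end{equation}
The constants depend only on $p$, and the last term is absent when $p=3$.

Let $T_x$ be the third derivative of $W\mapsto N^{-1}\Tr(W-\zeta)^{-1}$ at $\mathsf W_h(x)$, viewed as a tensor with six indices. Up to permutations of the indices, it is a linear combination, with a bounded number of bounded coefficients, of tensors $N^{-1}\Gamma_1\otimes\Gamma_2\otimes\Gamma_3$. Each $\Gamma_i$ is the resolvent or its square, so $\|\Gamma_i\|_{op}\le C_\zeta$ and $\|\Gamma_i\|^2\le C_\zeta N$. Contracting $j$ of the six indices with a vector of norm at most $2$ touches at least $j/2$ of the three factors. The resulting tensor therefore has squared norm at most $C_\zeta N^{1-j/2}$.

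The left side of \eqref{eq:third} equals $\E\langle\nabla_p\nabla_q\nabla_{q'}g_x,\nabla_p\nabla_q\nabla_{q'}g_y\rangle$, where $x$ and $y$ are independent copies of $Z$. Apply \eqref{eq:LL} in each of the three slots. Every term is a constant multiple of $N^{-3}R^{p+q+q'-6-j}$ times the inner product of a $j$-fold contraction of $T_x$ with a $j$-fold contraction of $T_y$. The exponent of $R$ is nonnegative, and $\E|R|^k\le C_{k,L}N^{-k/2}$. So every term is at most
\[
C_{\zeta,L}\,N^{-3}\,N^{-(p+q+q'-6-j)/2}\,N^{1-j/2}=C_{\zeta,L}\,N^{1-(p+q+q')/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hess}]
The family $\{\mathsf{sc}_a:0\le a\le\xi''(1)\}$ is weakly compact. By the continuity theorem for Stieltjes transforms, there are $\eta>0$ and finitely many points $\zeta$ in the upper half-plane with the following property. If the Stieltjes transform of a probability measure is within $4\eta$ of that of $\mathsf{sc}_a$ at these points, then the two measures are within $\eps$ in $d_{BL}$.

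For each of these points $\zeta$ and each $\omega\in\{\pm1,\pm i\}$, consider the set $\{x\in\B:\operatorname{Re}(\omega d_\zeta(x))>\eta\}$. If it is not $(r,\delta/2)$-thin, Lemmas~\ref{lem:recenter} and~\ref{lem:avg} and the Lipschitz bound on $d_\zeta$ give $\eta\le C_\zeta\sqrt{2r}+o(1)$. This is impossible for large $N$ if $r$ is small, and the choice of $r$ does not depend on $\delta$. Let $S_N$ be the union of these finitely many sets. It is $(r,\delta)$-thin for large $N$, and $|d_\zeta|\le2\eta$ on $\B\setminus S_N$.

For Gaussian disorder and $x\neq0$, the compression of $\mathsf W_G(x)$ to $x^\perp$ is $\xi''(|x|^2)^{1/2}$ times a GOE matrix with off-diagonal variance $1/N$; see \cite{Subag}. Also $\mathsf W_G(0)=0$. By Wigner's theorem and interlacing, for large $N$ and all $x\in\B$, the value $\E g_x(G)$ is within $\eta$ of the Stieltjes transform of $\mathsf{sc}_{\xi''(|x|^2)}$ at $\zeta$.

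It remains to compare $g_x(J)$ with its mean. The map $h\mapsto\mathsf W_h(x)$ is $CN^{-1/2}$-Lipschitz in the Hilbert--Schmidt norm, so $g_x$ is $(C_\zeta/N)$-Lipschitz. By \eqref{eq:herbst},
\[
\PP\big(|g_x(J)-\E g_x(J)|>\eta/2\big)\le4e^{-cN^2}.
\]
Take a union bound over a net of $\B$ with a small fixed mesh, which has $e^{O(N)}$ points. On the event \eqref{eq:reg}, both $g_x(J)$ and $\E g_x(J)$ are $C_\zeta$-Lipschitz in $x$. Hence, with probability at least $1-2e^{-N}$, we have $|g_x(J)-\E g_x(J)|\le\eta$ for all $x\in\B$ and all the chosen $\zeta$. The three errors add up to at most $4\eta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:descent}}

Choose $\kappa>0$ such that $\mathsf{sc}_a((-\infty,-2\sqrt a+\eps/2])\ge2\kappa$ for all $a\in[0,\xi''(1)]$. Apply Theorem~\ref{thm:hess} with a sufficiently small accuracy, and let $r$ be the radius it provides. On the event of that theorem, for every $x\in\B\setminus S_N$, the matrix $\mathsf W_J(x)$ has at least $\kappa N$ eigenvalues below $-2\xi''(|x|^2)^{1/2}+\eps$.

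Given $n$, take $\delta=\kappa r^2/(4n)$, and let $\cC$ be the set of centers covering $S_N$. Conditionally on $J$ and on the earlier steps, $v_k$ is uniform on the unit sphere of a subspace of dimension at least $\kappa N-3$. So for each $z\in\cC$,
\[
\PP\big(|v_k\cdot z|\ge r/\sqrt n\big)\le2\exp\big(-(\kappa N-3)r^2/(2n)\big).
\]
By a union bound, with probability at least $1-e^{-cN}$ we have $|x_k\cdot z|<r$ for all $k\le n$ and all $z\in\cC$. Then no iterate lies in $S_N$.

By construction $|x_k|^2=k/n$ and $v_k\perp\nabla H_J(x_k)$. Taylor's formula and \eqref{eq:reg} give
\[
\frac{H_J(x_{k+1})-H_J(x_k)}N\le-\frac1n\,\xi''(k/n)^{1/2}+\frac\eps{2n}+\frac C{n^{3/2}} .
\]
Summing over $k$ and taking $n$ large proves the corollary.\qed

\end{document}
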